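# IDENTIFIABLE OBJECT DISCOVERY ON CHANGING BACKGROUNDS VIA ARCHITECTURE LOCALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Keypoint autoencoders find objects without labels, but their guarantees rely on a background that the decoder already knows. A decoder that can generate changing backgrounds might also generate the objects itself, or spend its keypoints on clutter. We prove that finite receptive fields and a bounded number of objects resolve this ambiguity. If a local generative model fits the image distribution, then a local detector whose output is spread over the image finds true objects in real images about as often as it finds keypoints in generated ones. The theorem allows arbitrary appearance, occlusion, camouflage, identical objects and dependence between objects, and needs no smoothness or invertibility. For $n$ objects, a fitting error $\varepsilon$ contributes $O(n\varepsilon^{1/(n+1)})$, which is optimal in both parameters. With translation equivariance, independent appearances and sparse scenes, objects are identified individually up to one permutation. For distinct recognisable objects on entirely arbitrary backgrounds, each object missed by an equivariant autoencoder costs asymptotically at least one nat of loss, and this constant is sharp.

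## 1 INTRODUCTION

A learned representation is hard to trust when an equally good fit could have given its variables a different meaning. Without inductive biases, this ambiguity is unavoidable (Locatello et al., 2019). It is therefore important to know how much of it is removed by the architectures already in use.

Anonymous (n.d.) studies an autoencoder made of a convolutional encoder, a keypoint bottleneck and a convolutional decoder. Its identifiability theorem says that keypoints recover object positions up to permutations and shifts of the order of the receptive field. It assumes exact reconstruction, distinct moving objects and the same background in every image. Changing backgrounds are left open.

The background assumption settles much of the problem in advance, since it makes everything that changes an object. With water, foliage or clutter in the scene, the decoder needs its own source of randomness. It can then draw a pattern either through a keypoint or from noise, and it is unclear whether the images determine which explanation is right.

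We show that they do. A local decoder draws distant parts of the background independently. If it can produce a pattern from noise in many places, it will sometimes produce many copies at once, which a bounded number of keypoints cannot do. This holds for every pattern, so the proof needs no description of what objects look like.

| Work | Generator | Fit | Identifies |
|---|---|---|---|
| This paper | Any local stochastic map | Approximate | Positions |
| Anonymous (n.d.) | Distinct objects, static background | Exact | Positions |
| Brady et al. (2025) | Diffeomorphism, restricted interactions | Exact | Slots |
| Kori et al. (2024) | Mixture prior, weakly injective decoder | Exact | Slots |

Table 1: Settings of the closest identifiability results.

We make three contributions:

1. A proof that the division of a scene into objects and background is identifiable for local stochastic renderers, with the optimal dependence on the fitting error (Theorem 1).
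2. Identifiability of individual objects up to a single permutation, including objects that can be detected only part of the time (Theorem 2).
3. A sharp linear bound on the number of missed objects, for any background distribution and any encoder (Theorem 3).

## 2 RELATED WORK

Keypoint bottlenecks were used by Jakab et al. (2018) and given appearance variables by Daniel & Tamar (2022). The closest guarantee besides Anonymous (n.d.) is that of Longa & Henriques (2024), who refine the position error. They suggest supplying a varying background through a nearby video frame. Their theorem concerns a deterministic decoder and assumes that distinct objects are reconstructed in the correct places. Our decoder is given no background. It generates one from injected noise, as in Karras et al. (2019).

Object slots have been identified by restricting the derivatives of an invertible generator (Brady et al., 2023; 2025; Lachapelle et al., 2023) or by imposing a mixture prior (Kori et al., 2024). Those results also recover attributes, which ours do not. Ours allow the renderer to destroy information, as it does under occlusion or camouflage.

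Several of our tools are borrowed. Describing targets and Poisson clutter by generating functionals is standard in tracking (Williams, 2012), where parameter identification has been studied from given point measurements (Houssineau et al., 2017). We use blocking from extreme value theory (Leadbetter et al., 1983) and shifted grids (Hochbaum & Maass, 1985). Appendix B adapts the comparison of measures through sign-matching polynomials (see Wu & Yang, 2020). Theorem 3 builds on the classical fact that a Poisson variable equals one with probability at most $1/e$.

## 3 METHOD

We describe the generative models (sec. 3.1), the detectors (sec. 3.2) and the loss (sec. 3.3). Pixels lie on the torus $(\mathbb Z/N\mathbb Z)^2$ with the maximum distance $|u-v|$. If a fixed warp is used, all definitions refer to the warped image. All functions are measurable and logarithms are natural.

### 3.1 LOCAL SCENE MODELS

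The *latents* of a scene are a list of at most $n\ge1$ objects, with positions $z_i$ and attributes $a_i$. The list has an arbitrary distribution. A noise field $(\xi_u)$ is independent across pixels and independent of the latents. The image is

$$x_u=\phi_u\Big((\xi_{u+v})_{|v|\le R},\ \{(i,z_i-u,a_i):|z_i-u|\le r\}\Big).\tag{1}$$

Here $0\le r\le R$, $R\ge1$, and the functions $\phi_u$ are arbitrary. We call this a *scene model*. It is *equivariant* if the noise is identically distributed and $\phi_u$ does not depend on $u$.

Equation 1 covers a convolutional decoder fed with noise, positional encodings and keypoint maps of bounded support. It includes static backgrounds, as well as random backgrounds whose statistics vary across the image. We write $P$ for the true model and $Q$ for the learned one. The positions in $Q$ are the keypoints $\hat z_i$.

### 3.2 DETECTORS

Let $x[u]=(x_{u+v})_{|v|\le s}$ be the patch at $u$. A *detector* of radius $s$ computes real scores $\psi_u(x[u])$ and samples a pixel $U$ from their softmax at some temperature. At temperature zero it picks a maximiser uniformly. It is *equivariant* if $\psi_u$ does not depend on $u$. Put

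$$\rho=r+s,\qquad b=R+s.$$

The detection is a *hit*, written $H=1$, if $U$ is within $\rho$ of some latent position. Otherwise $H=0$. Under $P$, evaluating $H$ requires labels. Under $Q$, it requires only sampling from the model.

### 3.3 RECONSTRUCTION LOSS

An encoder assigns latents, possibly at random, to a real image. The *excess loss* is

$$\mathcal E=\mathrm{KL}\big(\text{real image and its encoding}\ \big\|\ \text{image and latents under }Q\big).\tag{2}$$

For finitely many pixel values, this is the usual variational autoencoder loss minus the entropy of the data. For a fixed number of deterministic keypoints with a uniform prior and no attributes, it is the reconstruction loss $-\mathbb E\log Q(x\mid\hat z)$ plus a constant. By Pinsker's inequality, the two joint laws in eq. 2 are within $\sqrt{\mathcal E/2}$ in total variation.

## 4 THEORETICAL RESULTS

Throughout, $\ell\in\{1,\dots,N\}$ is a scale that may be chosen freely. The constant $C$ is absolute and $C_n$ depends only on $n$.

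**Theorem 1 (Identifiability of objects against background).** *Let $P,Q$ be scene models and $U$ a detector of radius $s$. Suppose that*

- (A1) *both models have radii $r,R$ and at most $n$ objects;*
- (A2) *their image distributions are within $\varepsilon\le1$ in total variation;*
- (A3) *under $P$, the detection falls in each $\ell\times\ell$ square with probability at most $\beta$.*

*Then the laws of $(U,x[U],H)$ under $P$ and $Q$ differ in total variation by at most*

$$\eta=C\big(n\varepsilon^{1/(n+1)}+n^2\beta^{1/3}+b/\ell\big).\tag{3}$$

*If both models and the detector are equivariant, then without (A3) the laws of $(x[U],H)$ differ by at most*

$$\eta=C\big(n\varepsilon^{1/(n+1)}+n^2(b/N)^{2/5}\big).\tag{4}$$

Assumptions (A2) and (A3) involve only unlabelled images, whereas the conclusion concerns the hidden labels. In the equivariant case the bound is uniform over detectors. The best equivariant detector on samples from $Q$ therefore has a real hit probability within $2\eta$ of the best one of the same radius trained with true labels.

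We sketch the proof, which is given in Appendix A. Divide the image into separated blocks. Given the latents, the blocks are independent and at most $n$ differ from background. Apply a test to each block, centre it at its background mean under $Q$, and form the generating function of these tests. Under $Q$ this is a polynomial of degree at most $n$. If the background of $P$ passes the tests more often, its generating function has a large derivative of order $n+1$, contradicting (A2). We then choose tests whose background means add up to the probability of a miss.

Theorem 1 does not say which object is hit. Equivariance and independent appearances determine this too.

**Theorem 2 (Identifiability of individual objects).** *Assume (A1), (A2) and*

- (A4) *both models are equivariant and have exactly $n$ objects, possibly invisible, whose attributes are independent of each other and of the positions;*
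- (A5) *in each model, the probability that some two objects are within distance $\ell$ is at most $\kappa$.*

*Then there is one permutation $\sigma$ such that, for every equivariant detector of radius $s$ and every $i$,*

$$\big|P(|U-z_i|\le\rho)-Q(|U-\hat z_{\sigma(i)}|\le\rho)\big|\le C_n\big(\varepsilon+\kappa+b/\ell+\ell/N\big)^{1/(n+1)}.\tag{5}$$

The positions may be dependent. In this setting the generating function is close to an exponential, coming from the background, times one linear factor per object. Appendix B shows that these factors can be recovered stably.

**Corollary (Keypoint autoencoders).** *Assume (A1), and let an autoencoder with generative model $Q$ have excess loss $\mathcal E$ on images from $P$. Put $\varepsilon=\sqrt{\mathcal E/2}$, and let $\eta(U)$ be the bound of Theorem 1 for a detector $U$.*

1. *If an encoded keypoint is almost surely the unique maximiser for a zero-temperature detector $U$, then it is within $\rho$ of a true object with probability at least $1-\varepsilon-\eta(U)$.*
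2. *If some detector $U$ is within $\rho$ of object $i$ with probability at least $1-\delta$, then an encoded keypoint is within $2\rho$ of that object with probability at least $1-2\delta-\varepsilon-\eta(U)$.*
3. *Suppose (A4) and (A5) hold, and all keypoints come from equivariant detectors as in part 1. Then, for each $i$, the probability of $|\hat z_{\sigma(i)}-z_i|>\rho$ is at most $\varepsilon$ plus the right side of eq. 5.*

*Proof.* The joint laws in eq. 2 are $\varepsilon$-close, which gives (A2). In parts 1 and 3 it also shows that, under $Q$, the keypoint is the unique maximiser with probability at least $1-\varepsilon$. Apply Theorem 1 or Theorem 2, respectively.

In part 2, Theorem 1 gives $Q(H=1)\ge1-\delta-\eta(U)$. On real images, $U$ is therefore within $\rho$ of an encoded keypoint with probability at least $1-\delta-\eta(U)-\varepsilon$. Intersect this event with $|U-z_i|\le\rho$. ∎

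For recognisable objects we can drop every assumption on the background and obtain a linear bound. Let $(x,z_1,\dots,z_n)$ have any distribution. Fix a function $D$ from patches to $\{0,\dots,n\}$, which the learner need not know. Call a scene *clean* if $D(x[u])$ equals $i$ at $u=z_i$ and zero elsewhere, and the objects are pairwise more than $\ell$ apart.

**Theorem 3 (One nat per missed object).** *Suppose that*

- (B1) *scenes are clean with probability at least $1-\delta$;*
- (B2) *$Q$ is an equivariant scene model with at most $k$ keypoints, except that its renderer may also read an arbitrary global latent code at every pixel.*

*Put $m=\lfloor N/\ell\rfloor^2$ and $\gamma=\delta+n(4b/\ell+2\ell/N)$. Assume $m\ge2(n+3k)$ and $\gamma\le1/2$. For any encoder, the number $M$ of objects with no encoded keypoint within $\rho$ satisfies*

$$\mathbb EM\le\frac{\mathcal E+h(\gamma)}{\theta}+n\gamma,\qquad \theta=1+\log\Big(1-\frac{n+3k}{m}\Big),\tag{6}$$

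*where $h$ is the binary entropy.*

For fixed $n,k$, as $\delta$, $b/\ell$ and $\ell/N$ tend to zero, this reads $\mathbb EM\le(1+o(1))\mathcal E+o(1)$. The global code can describe lighting, scene type and appearance, but an equivariant decoder cannot use it to choose a place. An object without a keypoint must be drawn from noise, which produces exactly one copy with probability at most about $1/e$. Appendix C gives the proof.

## 5 EXAMPLES

Three analytic examples show the limits of these results.

### 5.1 CLUTTER

**Setup.** Let $P$ have no objects, and make each pixel white independently with probability $\lambda/N^2$, where $0<\lambda\le1$. Let $Q$ sample the white set conditioned on having at most $n$ pixels, and draw it on black using keypoints. The detector picks a brightest pixel uniformly.

**Result.** The image distributions are at distance $\varepsilon\le\lambda^{n+1}/(n+1)!\le(e\lambda/(n+1))^{n+1}$. The hit probability is zero under $P$. Under $Q$ it is at least

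$$\lambda(1-\lambda/N^2)^{N^2-1}\ge\lambda/e\ge e^{-2}n\varepsilon^{1/(n+1)}.$$

Letting $N\to\infty$ shows that the first term of eqs. 3 and 4 is optimal up to an absolute constant.

### 5.2 MISSING KEYPOINTS

**Setup.** Take $n$ binary channels, each active at one independent uniform position. Let $Q$ draw the first $k\le n$ channels from uniform keypoints, which the encoder recovers exactly. It fills the remaining channels with independent Bernoulli$(N^{-2})$ noise.

**Result.** We have $\mathcal E=-(n-k)(N^2-1)\log(1-N^{-2})$. Both $\mathcal E$ and $\mathbb EM$ tend to $n-k$ as $N\to\infty$. Taking $\ell=\lceil\sqrt N\rceil$ shows that the constant in Theorem 3 is sharp.

### 5.3 GLOBAL DETECTORS

**Setup.** Let $N=2^R-1$. In one row, convolve fair bits modulo two with a primitive polynomial of degree $R$. This gives a uniform word of the cyclic Hamming code. With probability $N/(N+1)$, an object flips one uniform pixel in that row. The other rows are blank.

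**Result.** The code is perfect, so the row consists of independent fair bits. A model with no objects fits it exactly. Yet syndrome decoding, which reads the whole row, finds the object whenever it is present. Theorem 1 therefore needs the detector to be local, even at $\varepsilon=0$.

The other hypotheses are needed for simpler reasons. With unrestricted $R$, the decoder can generate the whole scene from noise. Without (A3) or equivariance, it can paint a motionless object into the background.

## 6 CONCLUSION

Finite receptive fields and a bound on the number of objects make object positions identifiable on changing backgrounds, to the extent that local detectors can find them. Equivariance removes the need for motion, identifies individual objects, and permits a global latent code.

These are population results. They are informative when the image is large compared with the receptive fields and the fit is close in total variation or relative entropy, which is a demanding requirement. They do not identify attributes or show that training reaches such a fit.

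## REFERENCES

- Anonymous. Identifiable representation learning via architecture equivariances. Manuscript under review, n.d.
- J. Brady et al. Provably learning object-centric representations. *ICML*, 2023.
- J. Brady et al. Interaction asymmetry: A general principle for learning composable abstractions. *ICLR*, 2025.
- T. Daniel and A. Tamar. Unsupervised image representation learning with deep latent particles. *ICML*, 2022.
- D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.
- J. Houssineau, S. Singh, and A. Jasra. Identification of multi-object dynamical systems: consistency and Fisher information. arXiv:1707.04371, 2017.
- T. Jakab, A. Gupta, H. Bilen, and A. Vedaldi. Unsupervised learning of object landmarks through conditional image generation. *NeurIPS*, 2018.
- T. Karras, S. Laine, and T. Aila. A style-based generator architecture for generative adversarial networks. *CVPR*, 2019.
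- A. Kori et al. Identifiable object-centric representation learning via probabilistic slot attention. *NeurIPS*, 2024.
- S. Lachapelle et al. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
- M. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
- F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- M. Longa and J. Henriques. Unsupervised object detection with theoretical guarantees. arXiv:2406.07284, 2024.
- J. Williams. Hybrid Poisson and multi-Bernoulli filters. arXiv:1203.2992, 2012.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

## A PROOF OF IDENTIFIABILITY

### A.1 SCORES AND CORES

At positive temperature, absorb the temperature into $\psi$ and add independent standard Gumbel variables to the scores. The maximiser then has the softmax law. From now on, scores include these variables, so they have continuous distributions and almost surely no ties. As the temperature tends to zero, the joint law of the detection, image and latents converges in total variation. Thus it suffices to treat positive temperatures.

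We may assume $\ell>2b$, since the bounds of Theorems 1 and 2 are otherwise trivial and Theorem 3's hypotheses imply it. Lay out $m=\lfloor N/\ell\rfloor^2$ disjoint $\ell\times\ell$ cells, and shift this grid by an independent uniform vector. Remove a margin of width $b$ from each cell to obtain its *core*. Any given pixel lies outside the cores with probability

$$f=1-m(\ell-2b)^2/N^2\le4b/\ell+2\ell/N.$$

Fix the grid. Let $X_j$ collect the patches and Gumbel variables at the pixels of core $j$. Let $X_j^\circ$ be the same quantity in the *empty scene*, rendered with the same noise and no objects. Denote its law by $\mu_j$ under $P$ and $\nu_j$ under $Q$. Call a core *touched* if an object is within $\rho$ of it. Equation 1 gives three facts.

- (F1) Given the latents, $X_j$ and $X_j^\circ$ use only randomness in cell $j$. Hence the cores are conditionally independent, and $X_j^\circ$ is independent of the latents and all other cores jointly.
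- (F2) A patch centred farther than $\rho$ from every object equals its empty-scene patch. In particular, $X_j=X_j^\circ$ for untouched cores.
- (F3) Distinct cores are more than $2b\ge2\rho$ apart, so each object touches at most one.

### A.2 COMPARING THE BACKGROUNDS

**Lemma.** *Assume (A1) and (A2). Let $J$ be a set of cores, each touched with probability at most $\alpha$ in both models. Let $g_j$ take values in $[0,1]$, and put $p_j=\int g_j\,d\mu_j$ and $q_j=\int g_j\,d\nu_j$. If $\sum_Jp_j\le2$ and $\sum_Jq_j\le2$, then*

$$\sum_{j\in J}(p_j-q_j)_+\le C\big(n\varepsilon^{1/(n+1)}+n^2\sqrt\alpha\big).$$

*Proof.* Put $\gamma=\sqrt{2\alpha+\varepsilon}$ and $d_j=p_j-q_j$. The mean of $g_j(X_j)$ is within $\alpha$ of $p_j$ under $P$ and of $q_j$ under $Q$. Hence $d_j\le\gamma^2$. We may assume $0<\gamma\le1$ and $n\varepsilon^{1/(n+1)}\le1$, since the claim is otherwise immediate.

At most $2/\gamma$ indices have $q_j>\gamma$, and together they contribute at most $2\gamma$. Let

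$$I=\{j\in J:q_j\le\gamma,\ d_j>0\},\qquad\Delta=\sum_{j\in I}d_j\le2.$$

Suppose $\Delta\ge12n^2\gamma$. For $0\le t\le1/2$ define

$$\Phi_P(t)=\mathbb E_P\prod_{j\in I}\big(1-t(g_j(X_j)-q_j)\big),$$

and define $\Phi_Q$ as the expectation of the same product under $Q$. The product lies in $[0,e]$, so $|\Phi_P-\Phi_Q|\le e\varepsilon$. Under $Q$, given the latents, each untouched factor has mean one. By (F1) and (F3), $\Phi_Q$ is a polynomial of degree at most $n$.

Under $P$, the conditional expectation is $\prod_I(1-tc_j)$, where $c_j=d_j$ for untouched cores and $-\gamma\le c_j\le1$ for touched ones. Its derivative of order $n+1$, multiplied by $(-1)^{n+1}$, is

$$(n+1)!\,S_{n+1}(v)\prod_{j\in I}(1-tc_j),\qquad v_j=\frac{c_j}{1-tc_j},\tag{7}$$

where $S_k$ is the $k$th elementary symmetric polynomial. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, the product in eq. 7 is at least $2^{-n}e^{-2}$.

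Note that $v_j\ge c_j$. Split $v$ into its nonnegative entries $v^+$ and negative entries $v^-$. After any $k\le n$ entries of $v^+$ are removed, the others sum to at least $\Delta-(n+k)\gamma^2\ge\Delta/2$. Therefore $(k+1)S_{k+1}(v^+)\ge(\Delta/2)S_k(v^+)$ for $0\le k\le n$. Iterating gives

$$S_{n+1}(v^+)\ge\frac{(\Delta/2)^{n+1}}{(n+1)!},\qquad S_{n+1-k}(v^+)\le(4n/\Delta)^kS_{n+1}(v^+).$$

There are at most $n$ negative entries, each at least $-\gamma$, so $|S_k(v^-)|\le(n\gamma)^k$. Since $4n^2\gamma/\Delta\le1/3$,

$$S_{n+1}(v)=\sum_kS_k(v^-)S_{n+1-k}(v^+)\ge\Big(1-\sum_{k\ge1}3^{-k}\Big)S_{n+1}(v^+)=\tfrac12S_{n+1}(v^+).$$

Averaging eq. 7 over the latents yields $(-1)^{n+1}\Phi_P^{(n+1)}(t)\ge e^{-2}(\Delta/4)^{n+1}$ on $[0,1/2]$.

Take the forward difference of order $n+1$ at zero, with step $1/(2n+2)$. It annihilates $\Phi_Q$. By the mean value theorem for differences,

$$(2n+2)^{-(n+1)}e^{-2}(\Delta/4)^{n+1}\le2^{n+1}e\varepsilon.$$

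Thus $\Delta\le16(n+1)(e^3\varepsilon)^{1/(n+1)}$. Including the case $\Delta<12n^2\gamma$, the sum in the lemma is at most $144n\varepsilon^{1/(n+1)}+14n^2\gamma$. Finally, $\gamma\le\sqrt{2\alpha}+\sqrt\varepsilon$, and $n\varepsilon^{1/(n+1)}\le1$ implies $n^2\sqrt\varepsilon\le\sqrt2\,n\varepsilon^{1/(n+1)}$. ∎

### A.3 PROOF OF THEOREM 1

Set $\alpha=\beta^{2/3}$. We may assume $n\alpha\le1$, since eq. 3 is otherwise trivial. Fix the grid, and let $J$ contain the cores touched with probability at most $\alpha$ in both models. By (F3), at most $2n/\alpha$ cores are excluded. The detection falls in them with probability at most $2n\beta^{1/3}$ under $P$, and at most $\varepsilon$ more under $Q$.

Fix a set $A$ of pairs of a pixel and a patch. Let $Y_j$ be the highest score in core $j$, and $Y_j^\circ$ its empty-scene version. Let $A_j$ indicate that the best pixel in core $j$, with its patch, belongs to $A$. Both $Y_j$ and $A_j$ are functions of $X_j$.

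Let $M_P$ be the probability that the best pixel over all cores lies in a core of $J$, is a miss, and belongs with its patch to $A$. Define

$$O_j^P(y)=P(Y_k<y\text{ for all }k\ne j),\qquad\Lambda_P=\sum_{j\in J}\int A_jO_j^P(Y_j)\,d\mu_j.$$

Define $M_Q$, $O_j^Q$ and $\Lambda_Q$ likewise.

**Misses are background integrals.** By (F1), the $j$th term of $\Lambda_P$ is the probability that $A_j(X_j^\circ)=1$ and $Y_j^\circ>Y_k$ for all $k\ne j$. When $j$ is untouched, this is exactly the event contributed by core $j$ to $M_P$. When $j$ is touched, both events are contained in

$$E_j=\{j\text{ is touched and }Y_j^\circ>Y_k\text{ for all }k\ne j\},$$

because a miss has the same score in the empty scene.

On $E_j$, the value $Y_j^\circ$ exceeds $Y_k^\circ$ for every untouched $k$. It is therefore among the $n$ largest empty-scene maxima. That ranking is independent of the latents, so $\sum_JP(E_j)\le n\alpha$. The same argument applies to $Q$, giving

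$$|M_P-\Lambda_P|\le n\alpha,\qquad|M_Q-\Lambda_Q|\le n\alpha.\tag{8}$$

In particular, $\Lambda_P,\Lambda_Q\le2$.

**A common test.** Put $g_j=A_j\min(O_j^P(Y_j),O_j^Q(Y_j))$. Then $\sum_Jp_j\le\Lambda_P$ and $\sum_Jq_j\le\Lambda_Q$, so the lemma applies.

Let $\lambda(y)=\sum_k\mu_k(Y_k>y)$, a continuous nonincreasing function. Keeping only the untouched cores other than $j$ gives $O_j^P(y)\le e^{n+1-\lambda(y)}$. Also $|O_j^P-O_j^Q|\le\varepsilon$ by (A2). Substituting $t=\lambda(y)$, we get

$$\Lambda_P-\sum_Jp_j\le\sum_j\int\min(\varepsilon,O_j^P(Y_j))\,d\mu_j\le\int_0^\infty\min(\varepsilon,e^{n+1-t})\,dt.$$

The last integral is $\varepsilon(n+2+\log(1/\varepsilon))\le4n\sqrt\varepsilon$. Combining this with the lemma and eq. 8, and then exchanging $P$ and $Q$, gives

$$|M_P-M_Q|\le C\big(n\varepsilon^{1/(n+1)}+n^2\beta^{1/3}\big).$$

**Removing the grid.** The best pixel over the cores is $U$ whenever $U$ lies in a core. After averaging over the grid, this fails with probability $f$. Averaging (A3) over all squares gives $\beta\ge\ell^2/N^2$, so $f\le4b/\ell+2\beta^{1/3}$. Adding the probability of the excluded cores, we find that the probabilities of

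$$\{H=0,\ (U,x[U])\in A\}$$

under $P$ and $Q$ differ by a bound of the form in eq. 3, uniformly in $A$. The laws of $(U,x[U])$ are within $\varepsilon$, so subtraction gives the same conclusion for $H=1$. This proves eq. 3.

**The equivariant case.** Translate the latents of each model by an independent uniform vector. In law, this translates the image too. It does not increase $\varepsilon$ or change the law of $(x[U],H)$, and it makes $U$ uniform. Thus $\beta=\ell^2/N^2$. For $b\le N$, taking $\ell=\lceil b^{3/5}N^{2/5}\rceil$ proves eq. 4. For $b>N$ it is trivial. ∎

## B PROOF OF THEOREM 2

Put $\zeta=\varepsilon+\kappa+b/\ell+\ell/N$. Implied constants depend only on $n$, and primes denote quantities under $Q$. We may assume $\zeta$ is small in terms of $n$. Then $m\ge2n$ and $1/m=O(\zeta)$.

Except with probability $O(\zeta)$, the balls of radius $\rho$ around the objects lie inside distinct cores. Condition on positions and a grid with this property. By (A4), the cores remain independent after averaging over attributes. By equivariance, the highest score $V_i$ in the ball of object $i$ has a law that does not depend on the positions or the grid.

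For a detector and a threshold $y$, write

$$\pi_i=P(V_i>y),\qquad\lambda=mP(Y_j^\circ>y),\qquad w=1/\max(1,\lambda,\lambda').$$

By (F2), the maximum in the core of object $i$ exceeds $y$ with probability between $\pi_i$ and $\pi_i+\lambda/m$.

**Factorisation.** A *basic test* is $g=w\mathbf1\{Y_j>y\}$, with $\pi_i(g)=w\pi_i$ and $\lambda(g)=w\lambda$. A *test* is a finite nonnegative combination of basic tests, possibly from different detectors, with coefficients summing to at most one. Extend $\pi_i,\lambda$ and their primed versions linearly. All these values lie in $[0,1]$. For $0\le t\le1/2$, independence gives

$$\mathbb E_P\prod_j(1-tg(X_j))=e^{-t\lambda(g)}\prod_i(1-t\pi_i(g))+O(\zeta),$$

and likewise under $Q$. The left sides differ by at most $\varepsilon$, and the main terms are at least $e^{-1}2^{-n}$. Taking logarithms and dividing by $-t$ gives, for $1/4\le t\le1/2$,

$$\lambda(g)-\lambda'(g)+\int_0^1\frac{K(v)}{1-tv}\,dv=O(\zeta),\tag{9}$$

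where $K(v)=\#\{i:\pi_i(g)>v\}-\#\{i:\pi_i'(g)>v\}$.

**Recovering the factors.** The integer-valued function $K$ vanishes outside $[0,1]$ and has total variation at most $2n$. It therefore changes sign at most $n-1$ times. Choose a polynomial $p$ of degree at most $n$, with leading coefficient $\pm1$ and all roots in $[0,1]$, such that $p(0)=0$ and $pK\ge0$.

Take equally spaced $t_0,\dots,t_n$ spanning $[1/4,1/2]$. Partial fractions give

$$\frac{p(v)}{\prod_k(1-t_kv)}=\sum_k\frac{c_k}{1-t_kv},\qquad c_k=O(1),\qquad\sum_kc_k=p(0)=0.$$

Combining eq. 9 with these coefficients cancels the $\lambda$ terms and yields $\int_0^1|pK|=O(\zeta)$.

Suppose the sorted lists $(\pi_i(g))$ and $(\pi_i'(g))$ differ by $d$ at some rank. Then $|K|\ge1$ on an interval of length $d$. At least half of this interval is at distance at least $d/(4n)$ from every root of $p$. Hence $(d/2)(d/(4n))^n=O(\zeta)$. The sorted lists thus agree to within $O(\zeta^{1/(n+1)})$. By eq. 9, so do $\lambda(g)$ and $\lambda'(g)$.

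**One permutation.** Let $d_{ik}$ be the supremum of $|\pi_i(g)-\pi_k'(g)|$ over basic tests. Choose $g_{ik}$ attaining at least half of it. Form $g=\sum_{i,k}c_{ik}g_{ik}$ with independent coefficients uniform on $[0,n^{-2}]$. Conditioning on all coefficients except $c_{ik}$ shows that

$$|\pi_i(g)-\pi_k'(g)|<d_{ik}/(8n^4)$$

has probability at most $1/(2n^2)$. Some choice of coefficients avoids all these events. Let $\sigma$ match the sorted lists for that choice. Then $d_{i\sigma(i)}=O(\zeta^{1/(n+1)})$ for every $i$.

Relabel $Q$ by $\sigma$. For some $\tau=O(\zeta^{1/(n+1)})$, which we may assume is at most $1/2$, every detector and threshold satisfy

$$\max(|\pi_i-\pi_i'|,|\lambda-\lambda'|)\le\tau\max(1,\lambda,\lambda')\le2\tau(1+\min(\lambda,\lambda')).\tag{10}$$

The second inequality follows from the first, applied to $|\lambda-\lambda'|$.

**Detection probabilities.** Fix a detector and an object $i$. Put $F_k(y)=1-\pi_k(y)$ and $B(y)=e^{-\lambda(y)}\prod_{k\ne i}F_k(y)$.

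The detection lies outside the cores with probability $O(\zeta)$. If it lies in a touched core but outside the balls, then the largest empty-scene core maximum is in a touched core. By symmetry this has probability at most $n/m$. Apart from these events, object $i$ is hit exactly when $V_i$ exceeds the maxima of the other balls and of the $m-n$ untouched cores. Since $(1-\lambda/m)^{m-n}=e^{-\lambda}+O(1/m)$ uniformly on $[0,m]$,

$$P(|U-z_i|\le\rho)=\int B\,dF_i+O(\zeta).$$

The same holds under $Q$, with $B'$ and $F_i'$. Equation 10 gives $|B-B'|\le2n\tau$, using $(1+t)e^{-t}\le1$. The function $B$ is continuous and nondecreasing, and $\lambda\le-\log B$. Integration by parts therefore gives

$$\Big|\int B\,d(F_i-F_i')\Big|\le\int|F_i-F_i'|\,dB\le2\tau\int_0^1(1-\log v)\,dv=4\tau.$$

Together these estimates prove eq. 5. ∎

## C PROOF OF THEOREM 3

Use the cores of sec. A.1 and fix the grid. A *mark* is a pixel $u$ in a core with $D(x[u])\ne0$, and its label is $D(x[u])$. Call an image *valid* if each label $1,\dots,n$ occurs exactly once and no core has two marks. Call a mark *stray* if it is farther than $\rho$ from all keypoints. Define

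$$W=\mathbf1\{\text{valid}\}\exp(\theta\cdot\#\text{stray marks}).$$

The hypotheses give $0<\theta\le1$. We first show that $\mathbb E_QW\le1$.

Condition on all latents, including the global code. The cores are independent, and the $m_0\ge m-k$ untouched cores are identically distributed. Let $p_*$ be the probability that an empty-scene core has a mark. Let $p_i$ be the probability that it has exactly one mark and that its label is $i$. Thus $\sum_ip_i\le p_*$. Put $m_1=m_0-n-2k$. Since $m\ge n+3k$,

$$\frac{m_1}{m_0}\ge1-\frac{n+2k}{m-k}\ge1-\frac{n+3k}{m}=e^{\theta-1}.$$

Condition further on the touched cores. If they are compatible with validity, let $S$ be the set of labels they lack. These labels must occur in distinct untouched cores, where they are stray, and all other untouched cores must be unmarked. The untouched cores contribute an expected factor of at most

$$e^{\theta|S|}m_0^{|S|}(1-p_*)^{m_0-|S|}\prod_{i\in S}p_i\le e^{-2kp_*}\prod_{i\in S}\big(e^\theta m_0p_ie^{-m_1p_i}\big)\le e^{-2kp_*}.$$

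The last step uses $pe^{-m_1p}\le1/(em_1)$.

By (F2), a stray mark in a touched core also occurs in the empty scene. Each touched core therefore has one with probability at most $p_*$, and in a valid image it has at most one. The touched cores contribute at most $(1+(e^\theta-1)p_*)^k\le e^{2kp_*}$. Hence $\mathbb E_QW\le1$.

The Donsker–Varadhan inequality states that $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu G-\log\mathbb E_\nu e^G$ for bounded $G$. Apply it to eq. 2 with $G=\log((1-\gamma)W+\gamma)$, and average over the grid. This gives $\mathcal E\ge\mathbb EG$, where the expectation is over real scenes, their encodings and the grid.

Let $\mathcal G$ be the event that the scene is clean and every object lies in a core. It has probability at least $1-\delta-nf\ge1-\gamma$. On $\mathcal G$ the objects occupy distinct cores, so $W=e^{\theta M}$. Elsewhere $G\ge\log\gamma$. Since $\gamma\le1/2$,

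$$\mathcal E\ge\theta\,\mathbb E[M\mathbf1_{\mathcal G}]+(1-\gamma)\log(1-\gamma)+\gamma\log\gamma.$$

Finally, $\mathbb EM\le\mathbb E[M\mathbf1_{\mathcal G}]+n\gamma$, which proves eq. 6. ∎
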